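# SMC WITH ADAPTIVE RESAMPLING: A MINIMAX THRESHOLD FOR THE MEAN ASYMPTOTIC VARIANCE IN LINEAR GAUSSIAN MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A particle filter with $N$ particles usually resamples when the effective sample size falls to $N/c$, and $c=2$ is the customary choice. Alternatively, the resampling times can be prescribed before any data are seen, and optimized with full knowledge of the model. We compare the two methods for the bootstrap filter with multinomial resampling in an arbitrary linear Gaussian model. The cost is the asymptotic variance of the likelihood estimate as $N\to\infty$, averaged over observations drawn from the model. We prove that the adaptive rule costs at most $c^2/(c-1)$ times as much as the best prescribed times, for any dimension and horizon, and with no stability assumption. This factor is sharp for every $c>1$. Hence $N/2$ is the unique minimax constant threshold, with factor 4. Deterministic time-varying thresholds, chosen independently of the model, do not improve on 4. In the other direction, the adaptive rule can beat all prescribed times by an arbitrarily large factor. Upper bounds with larger constants hold for the entropy criterion, and for filtering estimates of test functions centered at the Kalman mean.

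## 1. INTRODUCTION

Consider the state space model

$$X_k=F_k\,X_{k-1}+U_k\,,\qquad Y_k=H_k\,X_k+U'_k\,,\tag{1}$$

for $k=1,\cdots,n$, with $X_0=0$, where

- the noises $U_k$ and $U'_k$ are independent centered Gaussian vectors,
- and each $U'_k$ has an invertible covariance matrix.

The dimensions and the matrices are otherwise arbitrary, and may depend on $k$. Let $W_k(x)$ be the density of $Y_k$ given $X_k=x$, and let $\pi_s$ be the conditional distribution of the whole path $X_{1:n}$ given $Y_{1:s}$. All observations are held fixed in integrals against $\pi_s$, whereas $\mathbb{E}$ and $\mathbb{P}$ refer to the joint law (1). For $s\le t\le u$, set

$$\ell_{s,u}=\frac{d\pi_u}{d\pi_s}\propto\prod_{k=s+1}^uW_k(X_k)\,,\qquad \ell^{\,t}_{s,u}=\pi_s[\,\ell_{s,u}\mid X_{1:t}\,]\,.$$

The bootstrap filter moves $N$ particles with the state equation and multiplies their weights by $W_k$. It performs multinomial resampling at the times of a *schedule* $\mathbb{T}=\{t_1<\cdots<t_p\}\subset\{1,\cdots,n-1\}$. We put $t_0=0$ and $t_{p+1}=n$. For fixed observations, the relative error of the likelihood estimate, multiplied by $\sqrt N$, is asymptotically normal with variance

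$$V(\mathbb{T})=\sum_{j=0}^p\,[\,b_{t_j,t_{j+1}}-1\,]\,,\qquad b_{s,t}=\langle\pi_s,|\ell^{\,t}_{s,n}|^2\rangle\,.\tag{2}$$

For the estimate of the conditional mean of $\phi(X_n)$, with $\phi$ bounded, the asymptotic variance is

$$v(\mathbb{T},\phi)=\sum_{j=0}^p b^\phi_{t_j,t_{j+1}}\,,\qquad b^\phi_{s,t}=\big\langle\pi_s,\big|\pi_s[\,\ell_{s,n}\,\bar\phi\mid X_{1:t}\,]\big|^2\big\rangle\,,\tag{3}$$

where $\bar\phi=\phi(X_n)-\langle\pi_n,\phi(X_n)\rangle$. These are the expressions of Arnaud and Le Gland [1, Theorem 4.1], written on path space. For unbounded $\phi$ we take (3) as a definition.

Two ways of selecting $\mathbb{T}$ are set side by side in [1]:

- prescribe the times, so as to make the variance small,
- or resample whenever $N/N_{\mathrm{eff}}\ge c$, where $N_{\mathrm{eff}}$ is the effective sample size [2] and $c>1$.

If the last resampling took place at time $s$, the limit of $N/N_{\mathrm{eff}}$ at time $t$ is

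$$c_{s,t}=\langle\pi_s,|\ell_{s,t}|^2\rangle\,.$$

The second method therefore has a limiting schedule $\mathbb{T}_c$, in which $t_{j+1}$ is the first $t>t_j$ such that $c_{t_j,t}\ge c$. Its asymptotic variances are (2) and (3) evaluated at $\mathbb{T}_c$ [1], provided no $c_{s,t}$ equals $c$. By formula (6) below, such ties have probability zero.

The first method may use the entire future of the model, while the second sees only the current weights. *How much can the second lose against the first, and which threshold makes the worst loss smallest?* We answer this question for the benchmark

$$V^*=\min_{\mathbb{T}\ \text{deterministic}}\mathbb{E}\,V(\mathbb{T})\,.$$

Theorems 4.1 and 5.1 show that

$$\sup_{\text{models (1)}}\ \frac{\mathbb{E}\,V(\mathbb{T}_c)}{V^*}=\frac{c^2}{c-1}\,,$$

and the right-hand side has its unique minimum, equal to 4, at $c=2$. All our statements concern the model (1) with correctly specified data, and the average over the data is taken after the limit $N\to\infty$.

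Other limit theorems for adaptive resampling are proved in [3, 4]. Whiteley, Lee and Heine [5] show that controlling the effective sample size gives a variance linear in $n$, under mixing and boundedness conditions that fail for (1). These results do not compare the rule with the best schedule. Syed et al. [6] do compare schedules, in an idealized model with independent incremental weights, where more resampling always helps. We know of no earlier bound of the present kind that is uniform over the models (1).

Three ingredients come from elsewhere. The Gaussian formula (6) and its mean are known for a single Bayesian update, see Sanz-Alonso and Wang [7]. The dependence between the resampling decisions and their cost is handled with Anderson's inequality [8]. Finally, 4 and $e$ are the classical deterministic and randomized constants of online bidding [9], and the counting arguments of Section 5 are adapted from that problem.

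## 2. PRESCRIBED RESAMPLING TIMES

The standardized innovations

$$\nu_k=\mathrm{cov}(Y_k\mid Y_{1:k-1})^{-1/2}\,\big(Y_k-\mathbb{E}[Y_k\mid Y_{1:k-1}]\big)$$

are independent standard Gaussian vectors, and they generate the same filtration as the observations. For $s\le t\le u$, define the deterministic quantities

$$C_{s,t,u}=\mathrm{cov}(\nu_{s+1:u}\mid X_{1:t},Y_{1:s})\,,\qquad D(t,u)=\frac{\det\mathrm{cov}(Y_{1:u})}{\det\mathrm{cov}(Y_{1:u}\mid X_{1:t})}\,,$$

with empty determinants equal to 1. Then $0<C_{s,t,u}\le I$, and $C_{s,t,u}$ is nonincreasing in $t$. Set

$$\alpha_t=D(t,t)\qquad\text{and}\qquad\beta_t=D(t,n)\,.$$

Thus $\frac12\log\alpha_t$ is the mutual information between $X_{1:t}$ and the observations received by time $t$, and $\frac12\log\beta_t$ is that between $X_{1:t}$ and all the observations. Since $\mathrm{cov}(Y_{1:s}\mid X_{1:t})$ is the same for all $t\ge s$, the Schur complement formula gives

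$$(\det C_{s,t,u})^{-1}=D(t,u)/\alpha_s\,.$$

It follows that both sequences are nondecreasing, with $\alpha_0=\beta_0=1$ and $\alpha_t\le\beta_t$.

**Lemma 2.1.** *Fix $s\le t\le u$, and write $\nu=\nu_{s+1:u}$, $C=C_{s,t,u}$, $\ell=\ell^{\,t}_{s,u}$ and $Z=X_{1:t}-\mathbb{E}[X_{1:t}\mid Y_{1:u}]$. For any measurable $\psi\ge0$, the integral $\langle\pi_s,\ell^2\,\psi(Z)\rangle$ is a function of $\nu$ alone. There is a matrix $M$ such that, for any such $\psi$ and any Borel set $S$,*

$$\mathbb{E}\big[1_S(\nu)\,\langle\pi_s,\ell^2\,\psi(Z)\rangle\big]=\frac1{\det C}\ \mathbb{E}\big[\psi(Z)\ \mathcal{N}(C^{-1}MZ,C^{-1})(S)\big]\,,\tag{4}$$

$$\mathbb{E}\big[1_S(\nu)\,\langle\pi_s,\ell^2\rangle\big]=\frac1{\det C}\ \mathcal{N}(0,2C^{-1}-I)(S)\,.\tag{5}$$

*If $\rho_j\in[0,1)$ are the eigenvalues of $I-C$, and $z_j$ are the coordinates of $\nu$ in an orthonormal basis of eigenvectors, then*

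$$\langle\pi_s,\ell^2\rangle=\prod_j\,(1-\rho_j^2)^{-1/2}\,\exp\Big\{\frac{\rho_j\,z_j^2}{1+\rho_j}\Big\}\,.\tag{6}$$

*Proof.* Let $\xi=X_{1:t}-\mathbb{E}[X_{1:t}\mid Y_{1:s}]$. The Gaussian vector $(\xi,\nu)$ is independent of $Y_{1:s}$, and $Z=\xi-\mathbb{E}[\xi\mid\nu]$. Given $\xi$, the law of $\nu$ is $\mathcal{N}(M\xi,C)$ for some matrix $M$. If $q_C$ denotes the density of $\mathcal{N}(0,C)$, Bayes' formula gives

$$\ell=q_C(\nu-M\xi)/q_I(\nu)\,,$$

which proves the first assertion.

Since $\mathbb{E}[M\xi\mid\nu]=(I-C)\,\nu$, we have

$$\nu-M\xi=C\nu-MZ\,,\qquad\mathrm{cov}(MZ)=(I-C)-(I-C)^2=C-C^2\,.\tag{7}$$

Now $\langle\pi_s,\ell^2\,\psi(Z)\rangle=\langle\pi_u,\ell\,\psi(Z)\rangle$, so the left side of (4) equals $\mathbb{E}[1_S(\nu)\,\ell\,\psi(Z)]$. As $Z$ and $\nu$ are independent, this is

$$\mathbb{E}\Big[\psi(Z)\int_Sq_C(Cy-MZ)\,dy\Big]\,,$$

which is the right side of (4). For $\psi=1$, the Gaussian mixture in (4) has covariance $C^{-1}+C^{-1}(C-C^2)\,C^{-1}=2C^{-1}-I$, which gives (5). Since $S$ is arbitrary, $\langle\pi_s,\ell^2\rangle=(\det C)^{-1}\,q_{2C^{-1}-I}(\nu)/q_I(\nu)$, and this is (6). $\square$

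Call a test function *centered* if it has the form $\phi(x)=f(x-m_n)$, where $m_n=\mathbb{E}[X_n\mid Y_{1:n}]$, the function $f$ is deterministic, and $\mathbb{E}|f(X_n-m_n)|^2<\infty$. Since only $\bar\phi$ enters (3), this covers linear functions of the state. For a centered $\phi$, set

$$\phi_t=\pi_n[\,\bar\phi\mid X_{1:t}\,]\qquad\text{and}\qquad\beta^\phi_t=\beta_t\ \mathbb{E}|\phi_t|^2\,.$$

This sequence is nondecreasing, with $\beta^\phi_0=0$.

**Proposition 2.2.** *For any $s\le t$ and any centered test function $\phi$,*

$$\mathbb{E}\,c_{s,t}=\frac{\alpha_t}{\alpha_s}\,,\qquad\mathbb{E}\,b_{s,t}=\frac{\beta_t}{\alpha_s}\,,\qquad\mathbb{E}\,b^\phi_{s,t}=\frac{\beta^\phi_t}{\alpha_s}\,.\tag{8}$$

*Every deterministic schedule satisfies $\mathbb{E}\,V(\mathbb{T})\ge L$ and $\mathbb{E}\,v(\mathbb{T},\phi)\ge L^\phi$, where*

$$L=\sum_{k=0}^{n-1}\frac{\beta_{k+1}-\beta_k}{\alpha_k}\qquad\text{and}\qquad L^\phi=\sum_{k=0}^{n-1}\frac{\beta^\phi_{k+1}-\beta^\phi_k}{\alpha_k}\,.$$

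*Proof.* The first two identities follow from (5). The residual $X_{1:n}-\mathbb{E}[X_{1:n}\mid Y_{1:n}]$ is independent of $Y_{1:n}$, so $\phi_t$ is a deterministic function of $Z=X_{1:t}-\mathbb{E}[X_{1:t}\mid Y_{1:n}]$. Moreover $\pi_s[\ell_{s,n}\,\bar\phi\mid X_{1:t}]=\ell^{\,t}_{s,n}\,\phi_t$. The third identity is therefore (4) with $\psi(Z)=|\phi_t|^2$.

Since $\beta_s\ge\alpha_s$,

$$\frac{\beta_t}{\alpha_s}-1\ \ge\ \frac{\beta_t-\beta_s}{\alpha_s}\ \ge\ \sum_{k=s}^{t-1}\frac{\beta_{k+1}-\beta_k}{\alpha_k}\,.$$

Summing over consecutive times of $\mathbb{T}$ gives the first lower bound. The second follows in the same way from $\beta^\phi_t\ge\beta^\phi_t-\beta^\phi_s$. $\square$

Notice that $L=\sum_k\mathbb{E}[b_{k,k+1}-b_{k,k}]$, and that $b_{k,k}-1$ is the variance contributed by a multinomial draw at time $k$. Thus $L$ is the cost of a fictitious filter that resamples at every step without resampling noise.

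## 3. CONVEX ADAPTIVE RULES

For an adaptive schedule, the formulas (8) cannot be substituted into (2), because the decisions and the costs depend on the same innovations. The following structure controls this dependence.

A *convex rule* is given by convex sets $G_{s,t}$, symmetric about the origin. After resampling at time $s$, or starting at $s=0$, it next resamples at

$$\tau(s)=\min\{t\,:\,s<t<n\,,\ \nu_{s+1:t}\notin G_{s,t}\}\,,$$

with $\tau(s)=n$ if there is no such time. The rule has *levels* $1<c_-\le c_+$ if

- $c_{s,t}\le c_+$ on $G_{s,t}$,
- and $c_{s,t}\ge c_-$ outside $G_{s,t}$.

For $s\le k<n$, the event $\{\tau(s)>k\}$ says that $\nu_{s+1:k}$ belongs to a symmetric convex set.

**Example 3.1.** By (6), the effective sample size rule with threshold $c$ is a convex rule, with $c_-=c_+=c$.

**Example 3.2.** In terms of the normalized weights $w^i$, the entropy criterion $\sum_iw^i\log(Nw^i)$ has the limit $h_{s,t}=\langle\pi_t,\log\ell_{s,t}\rangle$. By (7), with $u=t$,

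$$h_{s,t}=\tfrac12\sum_j\,[\,\rho_j\,z_j^2-\rho_j-\log(1-\rho_j)\,]\,.$$

Jensen's inequality gives $h_{s,t}\le\log c_{s,t}$. Comparison with (6), using $\frac12\log\frac{1+\rho}{1-\rho}\ge\rho$, gives $\log c_{s,t}\le2h_{s,t}$. Hence resampling when $h_{s,t}\ge h$, with $h>0$, is a convex rule with $c_-=e^h$ and $c_+=e^{2h}$.

Anderson's inequality [8] states that, for a symmetric convex set $S$, any vector $m$ and any covariance matrices $\Sigma\le\Sigma'$,

$$\mathcal{N}(m,\Sigma)(S)\le\mathcal{N}(0,\Sigma)(S)\qquad\text{and}\qquad\mathcal{N}(0,\Sigma')(S)\le\mathcal{N}(0,\Sigma)(S)\,.$$

**Lemma 3.3.** *Let $s\le k<n$, and let $S$ be the event that $\nu_{s+1:k}$ belongs to a given symmetric convex set. Then*

$$\mathbb{E}[\,c_{s,k+1}\,1_S\,]\le\frac{\alpha_{k+1}}{\alpha_k}\ \mathbb{E}[\,c_{s,k}\,1_S\,]\,,\tag{9}$$

$$\mathbb{E}[\,(b_{s,k+1}-b_{s,k})\,1_S\,]\le\frac{\beta_{k+1}-\beta_k}{\alpha_k}\ \mathbb{E}[\,c_{s,k}\,1_S\,]\,.\tag{10}$$

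*Proof.* For $k\le t\le u$, let $\theta(t,u)$ be the probability of $S$ when $\nu_{s+1:u}$ has the law $\mathcal{N}(0,2C_{s,t,u}^{-1}-I)$. We claim that

$$\theta(k+1,u)\le\theta(k,u)\le\theta(k,k)\qquad\text{for any }u>k\,.$$

The first inequality follows from $C_{s,k+1,u}\le C_{s,k,u}$ and Anderson's inequality. For the second, $C_{s,k,k}$ is the leading block of $C_{s,k,u}$. The leading block of the inverse of a positive definite matrix dominates the inverse of its leading block, so Anderson's inequality applies to the marginal laws of $\nu_{s+1:k}$.

By (5), $\mathbb{E}[c_{s,k}\,1_S]=\alpha_k\,\theta(k,k)/\alpha_s$. The left side of (9) equals $\alpha_{k+1}\,\theta(k+1,k+1)/\alpha_s$, and (9) follows. The left side of (10) equals

$$\frac{\beta_{k+1}\,\theta(k+1,n)-\beta_k\,\theta(k,n)}{\alpha_s}\ \le\ \frac{\beta_{k+1}-\beta_k}{\alpha_s}\ \theta(k,n)\ \le\ \frac{\beta_{k+1}-\beta_k}{\alpha_s}\ \theta(k,k)\,,$$

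which proves (10). $\square$

For a convex rule with schedule $\mathbb{T}$, set

$$p_s=\mathbb{P}[\,s\in\mathbb{T}\cup\{0\}\,]\qquad\text{and}\qquad\kappa=\frac{c_-}{c_--1}\,,$$

for $s=0,\cdots,n-1$. The event defining $p_s$ depends only on $\nu_{1:s}$. The time $\tau(s)$, and the variables $c_{s,t}$, $b_{s,t}$ and $b^\phi_{s,t}$, depend only on $\nu_{s+1:n}$ and are therefore independent of that event.

**Lemma 3.4.** *For any $x>0$,*

$$\sum_{s\,:\,\alpha_s\ge x}\frac{p_s}{\alpha_s}\le\frac\kappa x\,.\tag{11}$$

*Proof.* With $\tau=\tau(s)$,

$$\frac{c_{s,\tau}}{\alpha_\tau}=\frac1{\alpha_s}+\sum_{k=s}^{n-1}1_{(\tau>k)}\,\Big[\,\frac{c_{s,k+1}}{\alpha_{k+1}}-\frac{c_{s,k}}{\alpha_k}\,\Big]\,.$$

Each term of the sum has nonpositive mean by (9). Since $c_{s,\tau}\ge c_-$ when $\tau<n$,

$$\mathbb{E}\big[\,1_{(\tau<n)}/\alpha_\tau\,\big]\le1/(c_-\,\alpha_s)\,.$$

Start the rule at $s$, and let $g(s)$ be the expected sum of $1/\alpha_t$ over $t=s$ and all subsequent resampling times. By independence of the innovations, $g(s)=1/\alpha_s+\mathbb{E}[1_{(\tau<n)}\,g(\tau)]$. As $1+\kappa/c_-=\kappa$, backward induction gives $g(s)\le\kappa/\alpha_s$. Apply this bound at the first $s\in\mathbb{T}\cup\{0\}$ with $\alpha_s\ge x$, if there is one. $\square$

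## 4. COMPARISON THEOREM

**Theorem 4.1.** *In any model (1), the schedule $\mathbb{T}$ of a convex rule with levels $c_-$ and $c_+$ satisfies*

$$\mathbb{E}\,V(\mathbb{T})\le(c_++\kappa)\,L\qquad\text{and}\qquad\mathbb{E}\,v(\mathbb{T},\phi)\le(5c_+^2+1)\,\kappa\,L^\phi\,,$$

*for any centered test function $\phi$. In particular, for any $c>1$,*

$$\mathbb{E}\,V(\mathbb{T}_c)\le\frac{c^2}{c-1}\,L\le\frac{c^2}{c-1}\,V^*\,.$$

*Proof for the likelihood.* By independence, $\mathbb{E}\,V(\mathbb{T})=\sum_sp_s\,[\,\mathbb{E}\,b_{s,\tau(s)}-1\,]$. Write

$$b_{s,\tau(s)}=b_{s,s}+\sum_{k=s}^{n-1}1_{(\tau(s)>k)}\,(b_{s,k+1}-b_{s,k})\,.\tag{12}$$

On $\{\tau(s)>k\}$ we have $c_{s,k}\le c_+$. Hence (8) and (10) give

$$\mathbb{E}\,V(\mathbb{T})\le\sum_sp_s\,\Big[\frac{\beta_s}{\alpha_s}-1\Big]+c_+\sum_{k=0}^{n-1}\frac{\beta_{k+1}-\beta_k}{\alpha_k}\ \sum_{s\le k}p_s\,\mathbb{P}[\tau(s)>k]\,.$$

The innermost sum equals 1, because its terms give the law of the last element of $\mathbb{T}\cup\{0\}$ not exceeding $k$. The second term is thus $c_+L$.

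For the first term, use $\beta_s/\alpha_s-1\le(\beta_s-1)/\alpha_s$, and then (11) with $x=\alpha_k$:

$$\sum_sp_s\,\frac{\beta_s-1}{\alpha_s}=\sum_{k=0}^{n-1}(\beta_{k+1}-\beta_k)\sum_{s>k}\frac{p_s}{\alpha_s}\le\kappa\,L\,.\tag{13}$$

This proves the first bound. For $\mathbb{T}_c$, the constant is $c+c/(c-1)=c^2/(c-1)$, and $L\le V^*$ by Proposition 2.2.

*Proof for test functions.* Use the decomposition (12) for $b^\phi$. As in (13), the terms $b^\phi_{s,s}$ contribute $\sum_sp_s\,\beta^\phi_s/\alpha_s\le\kappa\,L^\phi$. It remains to bound the increments.

Fix $s\le k<n$. We have $\ell_{s,n}=\ell_{s,k}\,\ell_{k,n}$, where $\ell_{s,k}$ depends on the path only through $X_{1:k}$. In particular, $\pi_s$ and $\pi_k$ have the same conditional law given $X_{1:k}$. Orthogonality of martingale increments then gives

$$b^\phi_{s,k+1}-b^\phi_{s,k}=\langle\pi_s,|\ell_{s,k}|^2\,\Psi_k\rangle\,,$$

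where $\Psi_k\ge0$ is the conditional variance of $\pi_k[\ell_{k,n}\,\bar\phi\mid X_{1:k+1}]$ given $X_{1:k}$, under $\pi_k$.

Both $\ell_{k,n}$ and $\bar\phi$ are functions of $\nu_{k+1:n}$ and of $X_{1:n}-\mathbb{E}[X_{1:n}\mid Y_{1:k}]$, and the latter has a deterministic law under $\pi_k$. So $\Psi_k$ is a function of $\nu_{k+1:n}$ and of $Z=X_{1:k}-\mathbb{E}[X_{1:k}\mid Y_{1:k}]$. Let $\psi_k(Z)$ be its integral over $\nu_{k+1:n}$, which is independent of $Y_{1:k}$.

Put $S=\{\tau(s)>k\}$ and $C=C_{s,k,k}$. By (4) and Anderson's inequality,

$$\mathbb{E}[\,(b^\phi_{s,k+1}-b^\phi_{s,k})\,1_S\,]\le\frac{\mathbb{E}\,\psi_k(Z)}{\det C}\ \mathcal{N}(0,C^{-1})(S)=\frac{\beta^\phi_{k+1}-\beta^\phi_k}{\alpha_s}\ \mathcal{N}(0,C^{-1})(S)\,.$$

The equality follows from (8) and from (4) applied to the whole space.

Since $1_S\le c_+^2/c_{s,k}^2$, integrating (6) gives

$$\mathcal{N}(0,C^{-1})(S)\le c_+^2\prod_j\frac{(1-\rho_j^2)^{3/2}}{(1+4\rho_j-\rho_j^2)^{1/2}}\le c_+^2\prod_j(1-\rho_j)^{5/4}=c_+^2\,\Big(\frac{\alpha_s}{\alpha_k}\Big)^{5/4}.$$

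The second inequality holds because, for $\rho\in[0,1)$,

$$\sqrt{1-\rho}\,(1+\rho)^3\le(1-\tfrac\rho2)(1+\rho)^3=1+4\rho-\rho^2-\tfrac\rho2\,(1-\rho)^2\,(3+\rho)\,.$$

The increments therefore contribute at most

$$c_+^2\sum_{k=0}^{n-1}\frac{\beta^\phi_{k+1}-\beta^\phi_k}{\alpha_k}\ \sum_{s\le k}p_s\,\Big(\frac{\alpha_s}{\alpha_k}\Big)^{1/4}.$$

Finally, by (11),

$$\sum_{s\le k}p_s\,\alpha_s^{1/4}=\int_0^{\alpha_k}\tfrac54\,x^{1/4}\sum_{s\le k\,:\,\alpha_s\ge x}\frac{p_s}{\alpha_s}\ dx\le5\,\kappa\,\alpha_k^{1/4}\,,$$

so this contribution is at most $5c_+^2\,\kappa\,L^\phi$. $\square$

With the threshold $N/2$, the factor is 4 for the likelihood. It is at most 42 for every centered test function, even though the best prescribed schedule may depend on that function. The entropy rule with $h=\log\frac32$ has a factor at most $21/4$ for the likelihood. The constants 42 and $21/4$ are not claimed to be optimal.

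## 5. MINIMAX THRESHOLD

The *worst-case factor* of a rule is the supremum of $\mathbb{E}\,V(\mathbb{T})/V^*$ over all models (1) with $V^*>0$, in all dimensions and for all horizons. Call a rule *weight-based* if its decision at time $t$ is a measurable function of

- the horizon $n$, the observations $Y_{1:t}$ and an independent random variable,
- the distributions of the weights $\ell_{s,k}$ under $\pi_s$, for $s<k\le t$,
- and the mean criteria $\alpha_k=\mathbb{E}\,c_{0,k}$, for $k\le t$.

Such a rule has no other access to the model or to the particle positions.

**Theorem 5.1.**

*(i) For every $c>1$, the effective sample size rule has worst-case factor exactly $c^2/(c-1)$. This equals 4 if $c=2$, and is larger otherwise.*

*(ii) Replace $c$ by a deterministic function of the horizon, the current time and the previous resampling times, the same for all models. Then the worst-case factor is at least 4.*

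*(iii) The smallest worst-case factor of a weight-based rule, with randomization allowed, is $e$.*

*Proof.* The three lower bounds use one family of models. Fix $\delta>0$ and integers $d$, $J$ and $1\le i\le J$, and put $n=2J$. Let $\zeta_k$ and $U'_k$ be independent standard Gaussian vectors in $\mathbb{R}^d$. Set

$$Y_k=(e^{\delta/d}-1)^{1/2}\,\zeta_k+U'_k\,,\qquad X_t=\begin{cases}(\zeta_1,\cdots,\zeta_t,0,\cdots,0)\,,&\text{if }t<i,\\(\zeta_1,\cdots,\zeta_n)\,,&\text{if }t\ge i.\end{cases}$$

This is a model of the form (1), in which all the remaining state noise is generated at time $i$. Nothing available to a weight-based rule depends on $i$, so neither does the law of its schedule.

We have $b_{s,t}=c_{s,t}$ if $t<i$, and $b_{s,t}=c_{s,n}$ if $t\ge i$. In formula (6) for $c_{s,t}$, all the $\rho_j$ equal $1-e^{-\delta/d}$. By the law of large numbers, $c_{s,t}\to e^{\delta(t-s)}$ in probability as $d\to\infty$. The convergence also holds in $L^1$, since $c_{s,t}\ge0$ and the limit equals $\mathbb{E}\,c_{s,t}$.

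Define

$$Q_i(\mathbb{T})=\sum_{j\,:\,t_{j+1}\ge i}e^{\delta(i-1-t_j)}\qquad\text{and}\qquad\Lambda=e^{\delta(n-i+1)}\ge e^{\delta J}\,.$$

For $d$ large enough, every random schedule satisfies $\mathbb{E}\,V(\mathbb{T})\ge\Lambda\,\mathbb{E}\,Q_i(\mathbb{T})-n-1$. The schedule $\{1,\cdots,i-1\}$ shows that $V^*\le\Lambda+ne^\delta$. Consequently, for any $\varepsilon>0$, if $J$ is large and then $d$ is large,

$$\frac{\mathbb{E}\,V(\mathbb{T})}{V^*}\ge(1-\varepsilon)\,\mathbb{E}\,Q_i(\mathbb{T})-\varepsilon\,,\tag{14}$$

for every rule and every $i\le J$.

(i) Choose $\delta$ so that $\delta^{-1}\log c$ is not an integer, and let $q=\lceil\delta^{-1}\log c\rceil$. With probability tending to 1 as $d\to\infty$, $\mathbb{T}_c$ consists of the positive multiples of $q$ below $n$. For that schedule,

$$Q_q\longrightarrow\frac{e^{\delta(q-1)}}{1-e^{-\delta q}}\qquad\text{as }J\to\infty\,.$$

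The right side tends to $c^2/(c-1)$ as $\delta\to0$. Now use (14) with $i=q$, and Theorem 4.1.

(ii) The threshold takes countably many values. Choose $\delta$, as small as desired, so that none of them is $e^{\delta k}$ for an integer $k\ge1$. As $d\to\infty$, the schedule then converges in probability to a deterministic one, which does not depend on $i$. By (14), it suffices to show that for $0<R<4$ and $J$ large, no deterministic schedule satisfies

$$Q_i(\mathbb{T})\le R\,e^{-\delta}\qquad\text{for all }i\le J\,.\tag{15}$$

Suppose that (15) holds. For $t_j<J$, the choice $i=\min(t_{j+1},J)$ gives $e^{\delta(i-t_j)}<4$. The number of resampling times in $\{1,\cdots,J\}$ therefore tends to infinity with $J$.

For $j\le p$, put $A_j=\sum_{l=j}^pe^{-\delta t_l}$ and $u_j=A_{j+1}/A_j\in[0,1)$, where $A_{p+1}=0$. If $t_{j+1}\le J$, then (15) with $i=t_{j+1}$ reads $A_j\le R\,(A_{j+1}-A_{j+2})$, that is, $u_j\,(1-u_{j+1})\ge1/R$. Since $u_j\,(1-u_j)\le1/4$, subtraction gives

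$$u_j\,(u_j-u_{j+1})\ge\frac1R-\frac14>0\,,\qquad\text{hence}\qquad u_j-u_{j+1}\ge\frac1R-\frac14\,.$$

A sequence in $[0,1)$ can decrease in this way only a bounded number of consecutive times. This is a contradiction for large $J$.

(iii) For any schedule, put $t'_{j+1}=\min(t_{j+1},J)$. Summing geometric series and using $e^x\ge e\,x$,

$$\sum_{i=1}^JQ_i(\mathbb{T})\ \ge\sum_{j\,:\,t_j<J}\frac{e^{\delta(t'_{j+1}-t_j)}-e^{-\delta t_j}}{e^\delta-1}\ \ge\ \frac{e\,\delta\,J-(1-e^{-\delta})^{-1}}{e^\delta-1}\,.$$

For a weight-based rule, the law of $\mathbb{T}$ does not depend on $i$. So for some $i\le J$, the mean $\mathbb{E}\,Q_i(\mathbb{T})$ is at least $1/J$ times the right side. Using (14), and letting $J\to\infty$ and then $\delta\to0$, gives the lower bound $e$.

To attain it in an arbitrary model (1), draw $\omega$ uniformly in $[0,1]$. Resample at time $t<n$ if the interval $(\log\alpha_{t-1},\log\alpha_t]$ meets $\omega+\mathbb{Z}$. Given $\omega$, the schedule is deterministic, so (8) gives

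$$\mathbb{E}[V(\mathbb{T})\mid\omega]\le\sum_{j=0}^p\frac{\beta_{t_{j+1}}-1}{\alpha_{t_j}}=\sum_{k=0}^{n-1}(\beta_{k+1}-\beta_k)\sum_{j\,:\,t_{j+1}>k}\frac1{\alpha_{t_j}}\,.$$

Let $x_j$ be the largest point of $\omega+\mathbb{Z}$ not exceeding $\log\alpha_{t_j}$. These points are distinct. If $t_{j+1}>k$, then $x_j+1>\log\alpha_{t_{j+1}-1}\ge\log\alpha_k$. The inner sum is thus at most the sum of $e^{-x}$ over the points $x>\log\alpha_k-1$ of $\omega+\mathbb{Z}$. The mean of this last sum is

$$\int_{\log\alpha_k-1}^\infty e^{-x}\,dx=\frac e{\alpha_k}\,.$$

Hence $\mathbb{E}\,V(\mathbb{T})\le e\,L\le e\,V^*$. $\square$

The extremal models are time-varying and of large dimension. In a particular model, a threshold other than $N/2$ may do better.

## 6. ONE DIMENSIONAL EXAMPLES

The first example shows that Theorem 4.1 has no converse.

**Proposition 6.1.** *For every $c>1$, the infimum of $\mathbb{E}\,V(\mathbb{T}_c)/V^*$ over scalar models (1) with $n=2$ is zero.*

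*Proof.* Let $X_1=U_1$ and $X_2=X_1+U_2$, with unit noise variances. Let $Y_k=X_k+U'_k$, where $U'_k$ has variance $\sigma_k^2$. Fix $\sigma_1$ and let $\sigma_2\to0$. Then $\alpha_1>1$ is fixed, $\beta_1$ stays bounded and $\beta_2\to\infty$, so

$$V^*=\min\Big(\beta_2-1\,,\ \beta_1+\frac{\beta_2}{\alpha_1}-2\Big)\sim\frac{\beta_2}{\alpha_1}\,.$$

The event $S=\{c_{0,1}<c\}$ confines $\nu_1$ to a bounded interval that does not depend on $\sigma_2$, and

$$\mathbb{E}\,V(\mathbb{T}_c)=\mathbb{E}[(b_{0,2}-1)\,1_S]+\mathbb{E}[(b_{0,1}-1)\,1_{S^c}]+\mathbb{P}[S^c]\,\Big(\frac{\beta_2}{\alpha_1}-1\Big)\,.$$

The first two terms are nonnegative, and the second is at most $\beta_1$. By (5), the first is at most $\beta_2\ \mathcal{N}(0,2\gamma-1)(S)$, where

$$\gamma=(C_{0,2,2}^{-1})_{11}=1/\mathrm{var}(\nu_1\mid X_{1:2},\nu_2)\,.$$

The innovation $\nu_2$ is proportional to $Y_2-a\,\nu_1$, with $a=(1+\sigma_1^2)^{-1/2}$. So $X_2$ and $\nu_2$ determine $a\,\nu_1-U'_2$, and $\gamma\ge a^2/\sigma_2^2\to\infty$. The first term is therefore $o(\beta_2)$, and

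$$\lim_{\sigma_2\to0}\ \frac{\mathbb{E}\,V(\mathbb{T}_c)}{V^*}=\mathbb{P}[\,c_{0,1}\ge c\,]\,.\tag{16}$$

By (6), the right side tends to zero as $\sigma_1\to\infty$. $\square$

The gain comes from rare outlying observations, which dominate the mean cost and which the adaptive rule detects. For fixed $\sigma_1$, the limit (16) is positive and tends to zero as $c\to\infty$. Thus no fixed threshold is within a constant factor of all other thresholds, and the benchmark $V^*$ in Theorem 4.1 cannot be replaced by a minimum over schedules that depend on the data.

Finally, take the random walk $X_k=X_{k-1}+U_k$, $Y_k=X_k+U'_k$, with noise standard deviations $\sigma>0$ and 1. Let $\lambda>1$ solve $(\lambda-1)^2=\sigma^2\lambda$. In the Kalman filter, the prediction variance tends to $\lambda-1$ and the filtering variance to $(\lambda-1)/\lambda$. The variance of the backward estimate of $X_k$ from $Y_{k+1:n}$ obeys the same Riccati recursion as the prediction variance. Hence, as $k$ and $n-k$ tend to infinity,

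$$\frac{\alpha_{k+1}}{\alpha_k}\to\lambda\qquad\text{and}\qquad\frac{\beta_k}{\alpha_k}=\frac{\mathrm{var}(X_k\mid Y_{1:k})}{\mathrm{var}(X_k\mid Y_{1:n})}\to1+\frac1\lambda\,.$$

Both ratios are uniformly bounded, so $L/n\to\lambda-1/\lambda=\sigma\sqrt{\sigma^2+4}$. Theorem 4.1 gives

$$\limsup_{n\to\infty}\ \frac1n\,\mathbb{E}\,V(\mathbb{T}_2)\le4\,\sigma\sqrt{\sigma^2+4}\,.$$

By (8), the cost of never resampling grows exponentially in $n$, and resampling at every step has limiting cost $\lambda>1$ per step. When the noise ratio $\sigma$ is small, the threshold $N/2$ has limiting cost at most $8\sigma+O(\sigma^3)$ per step.
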